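# Social Welfare Optimization Attains the Best Worst-Case Nash Accuracy in Mean-Field Games with Lipschitz Gradient Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how close to a pure Nash equilibrium one can always get in a class of mean-field games. The $N$ agents choose states of norm at most $R$ in a Hilbert space. They pay a price that is the gradient, at the population mean, of a function with curvature between $\mu$ and $L$. For convex agents and $0\le\mu<L$, the solution of a modified social welfare problem is an $\epsilon$-Nash equilibrium with $\epsilon=(L-\mu)^2R^2/(8N(L+\mu))$. We prove that no method can improve this guarantee by a constant factor. For each $\theta<1$, a fixed infinite-dimensional model has no $\theta\epsilon$-Nash equilibrium once $N$ is large. In finite dimension, finding one is PPAD-hard even when an exact equilibrium exists. For non-convex agents, the same welfare function gives the threshold $(L-\mu)R^2/(2N)$. At any fixed fraction of it, equilibria may fail to exist, and deciding their existence is NP-hard.

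## 1 Introduction

In a mean-field game, each agent responds to an aggregate of the population and neglects its own effect on that aggregate [2], [3]. This makes large games tractable, but the resulting strategies form only an $\epsilon$-Nash equilibrium of the game that the $N$ agents actually play.

Li, Zhang and Zhao [1] studied such games in Hilbert spaces with a gradient coupling. They showed that, under strong duality, a social welfare problem with a virtual supplier yields a mean-field equilibrium, with error $O(N^{-1/2})$. They also pointed out that the finite game is generally not a potential game, so their method relies on the relaxed solution concept. This raises a basic question: is the error a defect of the welfare approach, or is it a property of the game?

Several upper bounds are known. For deterministic convex agents and an $L$-Lipschitz price, a price-taking equilibrium has error at most $2LR^2/N$ [4, Prop. 2]. Non-convex agents in finite dimension are treated in [5] through the Shapley–Folkman lemma. Exact equilibria are accessible when the price is linear [6], [7], or when the game of the $N$ agents is itself monotone [4], [8]. On the negative side, PPAD-hardness is known for splittable congestion games with player-specific costs [9] and for general mean-field games [10]. In those settings the mean-field problem is already hard. To our knowledge, no matching lower bound was known for games whose mean-field problem is a convex program.

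This paper shows that the error belongs to the game. After one quadratic correction, social welfare optimization has the best worst-case guarantee of any method, including the constant. All results concern pure strategies, bounded states and Lipschitz gradient couplings. The contributions are as follows.

- First, we give one welfare function that has error $\epsilon_N$ for convex agents with monotone coupling, and error $\epsilon_N'$ for arbitrary agents (Theorems 1 and 2). These quantities are defined in (3). The proofs are short, and the main work lies in the converses.
- Second, we show that $\epsilon_N$ is the asymptotic threshold for existence. For each $\theta<1$, one coupling on $\ell^2$ and two convex agent types leave an average regret above $\theta\epsilon_N$ at every profile, for all large even $N$ (Theorem 3). This includes strongly convex agents with a small modulus, whose mean-field equilibrium is unique.
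- Third, we show that $\epsilon_N$ is also the threshold for computation. For linear individual costs on polytopes, accuracy $\theta\epsilon_N$ takes polynomial time when $\theta>1$ and is PPAD-hard when $\theta<1$ (Proposition 3 and Theorem 4).
- Fourth, we prove the corresponding statements for non-convex agents. The bound $\epsilon_N'$ is exact for every $N\ge2$, and improving it by a constant factor is NP-hard (Proposition 2 and Theorem 5).

The lower bounds rest on one idea. Let the population mean be confined to a hyperplane, with two teams of agents on opposite sides of it. The normal component of the price is invisible to the planner, but it is a zero-sum transfer between the teams. We show that it can be an arbitrary Lipschitz function with a suitable constant. The outside tools are the extension theorem of Wells and Le Gruyer [12]–[14], the Lipschitz retraction of the ball onto the sphere [15], [16], and the Pure-Circuit problem, which was introduced in [11] to prove tight thresholds for other games.

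Section 2 formulates the problem, and Section 3 analyzes the modified welfare function. Sections 4 and 5 treat existence and computation. Two lemmas are proved in the Appendix.

## 2 Mean-Field Games with Gradient Coupling

### 2.1 The Game

Let $\mathcal X$ be a real Hilbert space with inner product $x\cdot y$. Agent $i\in\{1,\dots,N\}$ chooses $x_i$ from a nonempty set $X_i\subseteq\mathcal X$ and incurs the cost
$$J_i(x)=V_i(x_i)+F(\bar x)\cdot x_i,\qquad \bar x=\frac1N\sum_{j=1}^Nx_j. \tag{1}$$

**Assumption 1.** (i) Each $X_i$ lies in the ball of radius $R$ about the origin, and $V_i:X_i\to\mathbb R$ is bounded below. (ii) $F=\nabla\varphi$, where $\varphi-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-\varphi$ are convex and $\mu<L$.

Throughout, $a=(L+\mu)/2$ and $b=(L-\mu)/2$. Condition (ii) is equivalent to
$$\varphi=\tfrac a2\|\cdot\|^2+b\psi,\qquad \nabla\psi\text{ is 1-Lipschitz}. \tag{2}$$

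The term *convex agents* refers to the following additional condition.

**Assumption 2.** Each $X_i$ is closed and convex, each $V_i$ is lower semicontinuous, and $V_i-\frac\alpha2\|\cdot\|^2$ is convex for a common $\alpha\ge0$. Moreover, $\mu\ge0$.

**Definition 1.** The *regret* of agent $i$ at a profile $x$ is $J_i(x)-\inf_{y\in X_i}J_i(y,x_{-i})$. The profile is an *$\epsilon$-Nash equilibrium* if every regret is at most $\epsilon$.

### 2.2 Examples

*Electric vehicle charging.* Let $x_i$ be a charging schedule, and let the price in each period be a function of the mean load in that period. Assumption 1(ii) holds if all these functions have slopes in $[\mu,L]$.

*Stochastic dynamic games.* Random trajectories are elements of the Hilbert space $L^2(\Omega;\mathcal X)$, on which $z\mapsto\mathbb E\varphi(z)$ satisfies Assumption 1(ii) with the same constants. Here $R^2$ bounds the second moment of the state, and $V_i(x_i)$ is the least expected cost of generating $x_i$. Thus (1) covers the model of [1] with gradient coupling and no common cost term. Independence of the agents is not needed.

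### 2.3 Objective of this Paper

We seek the smallest error that can be guaranteed from $\mu,L,R,N$ and $\alpha$ alone. The candidates, for convex and for arbitrary agents respectively, are
$$\epsilon_N=\frac{(L-\mu)^2R^2}{8N(L+\mu+N\alpha)},\qquad \epsilon_N'=\frac{(L-\mu)R^2}{2N}. \tag{3}$$
For a monotone $L$-Lipschitz gradient and $\alpha=0$, they are $LR^2/(8N)$ and $LR^2/(2N)$.

## 3 The Modified Social Welfare Optimization

Consider the problem of minimizing
$$W(x)=\sum_{i=1}^NV_i(x_i)+N\varphi(\bar x)+\frac{L+\mu}{4N}\sum_{i=1}^N\|x_i\|^2 \tag{4}$$
over $X_1\times\dots\times X_N$. For deterministic agents, the first two terms are the objective of [1]. The last term is the correction that gives an exact potential when the price is $az$ [6], [7].

### 3.1 Convex Agents

**Theorem 1.** *Under Assumptions 1 and 2, $W$ has a unique minimizer, and it is an $\epsilon_N$-Nash equilibrium.*

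*Proof.* The function $W$ is strongly convex and lower semicontinuous on a bounded closed convex set, so it has a unique minimizer $x$. Fix $y\in X_i$ and put $d=y-x_i$. Optimality gives
$$V_i(y)-V_i(x_i)+\big(F(\bar x)+\tfrac aNx_i\big)\cdot d\ge\tfrac\alpha2\|d\|^2 .$$
By (2), $F(\bar x+d/N)-F(\bar x)=(ad+be)/N$ for some $e$ with $\|e\|\le\|d\|$. Hence
$$J_i(x)-J_i(y,x_{-i})\le\frac aNx_i\cdot d-\frac\alpha2\|d\|^2-\frac{(ad+be)\cdot y}N\le\frac{bR}N\|d\|-\Big(\frac aN+\frac\alpha2\Big)\|d\|^2 .$$
The maximum of the right-hand side over $\|d\|$ is $\epsilon_N$. ∎

### 3.2 Non-Convex Agents

We use the following known result, in one direction here and in the other direction in Section 4.

**Lemma 1** (Wells [12], Le Gruyer [13]; see also [14]). *Let $E$ be a subset of a Hilbert space $\mathcal X$, and let $f:E\to\mathbb R$ and $g:E\to\mathcal X$. There is a function $\Psi$ on $\mathcal X$ with 1-Lipschitz gradient, such that $\Psi=f$ and $\nabla\Psi=g$ on $E$, if and only if for all $p,p'\in E$*
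$$f(p')-f(p)-\tfrac12\big(g(p)+g(p')\big)\cdot(p'-p)\le\tfrac14\|p'-p\|^2-\tfrac14\|g(p')-g(p)\|^2. \tag{5}$$

**Theorem 2.** *Under Assumption 1, for every profile $x$ and every $y\in X_i$,*
$$J_i(x)-J_i(y,x_{-i})\le W(x)-W(y,x_{-i})+\epsilon_N'. \tag{6}$$
*In particular, if $W(x)\le\inf W+\eta$, then $x$ is an $(\epsilon_N'+\eta)$-Nash equilibrium.*

*Proof.* Put $d=y-x_i$, $p=\bar x$, $p'=p+d/N$, $g=\nabla\psi(p)$ and $g'=\nabla\psi(p')$. The terms of $W-J_i$ that involve $a$ or the $V_j$ add up to a quantity independent of $x_i$. The deviation therefore changes $W-J_i$ by $b$ times
$$N\big(\psi(p')-\psi(p)\big)-g'\cdot y+g\cdot x_i=N\Big[\psi(p')-\psi(p)-\frac{g+g'}2\cdot(p'-p)\Big]-(g'-g)\cdot\frac{x_i+y}2 .$$
By (5), this is at most
$$\frac{\|d\|^2}{4N}-\frac N4\|g'-g\|^2+\frac12\|g'-g\|\,\|x_i+y\|\le\frac{\|y-x_i\|^2+\|y+x_i\|^2}{4N}\le\frac{R^2}N .$$
Since $bR^2/N=\epsilon_N'$, inequality (6) follows. ∎

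Thus (1) is a near-potential game in the sense of [19]. Neither monotonicity nor strong duality is required.

**Remark 1.** A common cost $G(\bar x)$ may be added to every $J_i$ if it is also added to $W$. It cancels in (6). If $G$ is convex and differentiable, the proof of Theorem 1 applies after using $G(\bar x+d/N)\ge G(\bar x)+\nabla G(\bar x)\cdot d/N$.

**Remark 2.** Suppose $\mu\ge0$ and each $x_i$ minimizes $V_i(y)+F(\bar x)\cdot y$, as at a deterministic mean-field equilibrium of [1]. The vector $\Delta=N(F(\bar x+d/N)-F(\bar x))$ satisfies $\Delta\cdot d\ge\|\Delta\|^2/L$. A deviation therefore gains at most $-\Delta\cdot(x_i+d)/N\le LR^2/(4N)$. For $\mu=\alpha=0$, the results below show that the method of [1] is already asymptotically within a factor two of the best possible.

## 4 Implication on Existence

This section shows that the bounds of Section 3 cannot be lowered. Dilating the states by $R$ and multiplying the costs by $R^2$ preserves $\mu$, $L$ and $\alpha$. We therefore take $R=1$ in all constructions, and we write $Z=\sum_ix_i$.

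### 4.1 Embedding a Zero-Sum Transfer in the Price

**Lemma 2.** *Let $\mathcal H,\mathcal H'$ be Hilbert spaces, let $h:\mathcal H\times\mathcal H'\to\mathbb R$ be 1-Lipschitz, and let $\beta^2+\tau^2\le1$. There is a function $\Psi$ on $\mathbb R\times\mathcal H\times\mathcal H'$ with 1-Lipschitz gradient such that*
$$\nabla\Psi(0,T,Y)=\big(-\beta h(T,Y),\,-\tau T,\,0\big). \tag{7}$$

*Proof.* Apply Lemma 1 on $E=\{0\}\times\mathcal H\times\mathcal H'$, with $f=-\frac\tau2\|T\|^2$ and with $g$ given by (7). The left side of (5) vanishes, because $f$ is quadratic and $p'-p$ has zero first component. The right side is nonnegative, because $\|g(p')-g(p)\|^2\le(\beta^2+\tau^2)\|p'-p\|^2$. ∎

Any $\Psi$ with 1-Lipschitz gradient gives a coupling that satisfies (2), namely
$$\varphi(z)=\tfrac a2\|z\|^2+bN^{-2}\Psi(Nz),\qquad NF(\bar x)=aZ+b\nabla\Psi(Z). \tag{8}$$
If $h$ is positively homogeneous of degree one, then $\varphi=\frac a2\|\cdot\|^2+b\Psi$ gives the same prices on $E$ and does not depend on $N$.

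### 4.2 Convex Agents

Let $0\le\mu<L$, so that $0<b\le a$. Given $0<\eta\le1/8$ and $\Lambda\ge1$, set
$$\sigma=\frac b{2a+N\alpha},\qquad\delta=\frac\eta{8\Lambda},\qquad\tau=\begin{cases}b/(2a)&\text{if }\alpha=0,\\ \eta&\text{if }\alpha>0.\end{cases}$$
Then $\sigma\le1/2$ and $N\epsilon_N=b\sigma/2$. Choose a rational $\rho>0$ with
$$1-\tau^2-2\delta^2\le\rho^2\le1-\tau^2-\delta^2 .$$

A *block* is a group of $n$ agents acting in $\mathbb R\times\mathcal H\times\mathcal H$. Half of them have sign $s_i=1$ and half have sign $s_i=-1$. Agent $i$ chooses $u_i\in\mathcal H$ with $\|u_i\|\le\tau$, and has
$$x_i=(s_i\rho,\;s_iu_i,\;\delta u_i),\qquad V_i(x_i)=\tfrac\alpha2\|x_i\|^2 .$$
These agents are convex, and $\|x_i\|\le1$. Their states sum to $(0,T,Y)$, where $T=\sum s_iu_i$ and $Y=\delta\sum u_i$.

Suppose that the price on these coordinates is given by (7) and (8) with $\beta=\rho$. Here $h$ may also depend on agents outside the block. Then
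$$NJ_i=\tfrac{N\alpha}2\|x_i\|^2+c\,s_iT\cdot u_i+a\delta\,Y\cdot u_i-b\rho^2s_ih,\qquad c=a-b\tau\in[a/2,a]. \tag{9}$$
The price on $T$ keeps the two teams balanced. The coordinate $Y$ records their common action at almost no cost. The transfer $h$ pushes both teams in a direction of our choice.

We require the population to be large in the following sense:
$$n\sigma\ge\delta^{-2},\qquad\text{and}\qquad N\alpha\ge2a/\eta\ \text{ if }\alpha>0. \tag{10}$$
The next lemma says that a block has almost the largest possible regret unless it has followed the push.

**Lemma 3.** *Assume (9) and (10), and fix a profile. Suppose that there is a unit vector $\omega\in\mathcal H$ such that*

*(i) $\omega\cdot Y\le\Lambda(\sigma+\|T\|)$;*

*(ii) whenever one agent of the block moves from $u_i$ to a feasible $u_i+d$, the resulting change $\Delta h$ satisfies*
$$|s_i\Delta h-\omega\cdot d|\le\eta\big(\sigma+\|d\|^2/\sigma+\sigma\|T\|/8\big).$$

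*Then the average regret in the block is at least $(1-14\eta)\epsilon_N$.*

The proof is in Appendix A.

In infinite dimension, one function $h$ can satisfy these conditions at every point and at every scale.

**Lemma 4.** *Let $\mathcal H=\ell^2$ and $\eta>0$. There are a constant $\Lambda\ge1$ and a 1-Lipschitz function $h:\mathcal H\times\mathcal H\to\mathbb R$, positively homogeneous of degree one, with the following property. For every $p=(T,Y)$ and $r>0$ there is a unit vector $\omega$ such that $\omega\cdot Y\le\Lambda(r+\|T\|)$ and*
$$|h(p+e)-h(p)-\omega\cdot e_1|\le\eta\Big(r+\frac{\|e\|^2}{2r}\Big)\quad\text{for all }e=(e_1,e_2). \tag{11}$$

The proof is in Appendix B. We can now state the first main result.

**Theorem 3.** *Let $0\le\mu<L$, $R>0$ and $0<\theta<1$. There is $\alpha_0>0$ such that the following holds for each $\alpha\in[0,\alpha_0]$. There are a function $\varphi$ on $\ell^2$ and two agent types, satisfying Assumptions 1 and 2 and independent of $N$, such that for every sufficiently large even $N$, the game with $N/2$ agents of each type has average regret greater than $\theta\epsilon_N$ at every profile. In particular, it has no $\theta\epsilon_N$-Nash equilibrium.*

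*Proof.* Choose $\eta>0$ with $1-14\eta>\theta$, and take $h$ and $\Lambda$ from Lemma 4. This fixes $\delta$, and we put $\alpha_0=b\delta^2/2$. Let all $N$ agents form one block in $\mathbb R\times\ell^2\times\ell^2\cong\ell^2$. Take $\Psi$ from Lemma 2 with $\beta=\rho$, and let $\varphi=\frac a2\|\cdot\|^2+b\Psi$. Neither $\varphi$ nor the agent types depend on $N$. Since $h$ is homogeneous, (9) holds for every even $N$.

As $N\to\infty$, the product $N\sigma$ tends to $b/\alpha\ge2\delta^{-2}$ if $\alpha>0$, and to infinity if $\alpha=0$. Hence (10) holds for large $N$.

Given any profile, take $\omega$ from Lemma 4 with $r=\sigma$. Condition (i) of Lemma 3 holds. A unilateral move changes $(T,Y)$ by $e=(s_id,\delta d)$, and $\|e\|^2\le2\|d\|^2$, so (11) gives condition (ii). Lemma 3 completes the proof. ∎

For odd $N$, add an idle agent with $X_i=\{0\}$ and apply Lemma 3 with $n=N-1$. Thus, for $\alpha=0$, the worst case over all games of the best attainable error is $(1-o(1))\epsilon_N$. For $\alpha>0$, the game of Theorem 3 has exactly one mean-field equilibrium, namely $u_i=0$ at price zero. Nevertheless, it has no Nash equilibrium for any large $N$.

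The costs in Theorem 3 need not be convex in each agent's own action, because $h$ is only Lipschitz. This is not the cause of the non-existence.

**Proposition 1.** *For $\alpha=0$, if $\varphi$ is allowed to depend on $N$, then Theorem 3 holds with every $J_i$ strongly convex in $x_i$ on $X_i$. These games have no exact equilibrium even in mixed strategies.*

*Proof.* Take $h$ and $\Lambda$ from Lemma 4 with a smaller parameter $\eta_1$ in place of $\eta$. Define the Lasry–Lions regularization
$$\tilde h(p)=\sup_q\inf_{q'}\Big[h(q')+\tfrac1{16}\|q'-q\|^2-\tfrac18\|q-p\|^2\Big].$$
Since $h$ is 1-Lipschitz, so is $\tilde h$, and only points $q'$ within distance 24 of $p$ matter. By [17], $\nabla\tilde h$ is $\frac14$-Lipschitz. (That result is stated for bounded functions, and applies here by truncating $h$ and using this locality.)

The regularization changes an affine function only by a constant. Unilateral moves have $\|e\|\le2$. Comparing $h$ with the affine function in (11), with $r=\sigma$, on the ball of radius 26 gives
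$$|\tilde h(p+e)-\tilde h(p)-\omega\cdot e_1|\le2\eta_1\big(\sigma+338/\sigma\big).$$
Here $\sigma=b/(2a)$ is fixed, so this is at most $\eta\sigma$ for small $\eta_1$. Lemma 3 then applies to the game built from $\tilde h$ by (7) and (8).

As a function of $u_i$, the quadratic part of (9) has Hessian at least $2c\ge a$. The last term has a gradient with Lipschitz constant at most $b(1+\delta^2)/4\le a/2$. So $J_i$ is strongly convex. Best replies to mixed strategies are then unique, and any mixed equilibrium would be pure. ∎

### 4.3 Non-Convex Agents

For non-convex agents, three dimensions suffice, and the bound is exact for each $N$.

**Proposition 2.** *Let $\mu<L$, $R>0$ and $N\ge2$. There is a game in $\mathbb R^3$ with finite action sets, satisfying Assumption 1, in which some agent has regret $\epsilon_N'$ at every profile.*

*Proof.* The function
$$g(T_1,T_2)=\operatorname{sign}(T_1T_2)\min(|T_1|,|T_2|)$$
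is 1-Lipschitz. Use (7) and (8) with $h=g$, $\mathcal H=\mathbb R^2$, $\mathcal H'=\{0\}$, $\beta=1$ and $\tau=0$. With $\rho=1/\sqrt2$, let
$$X_1=\{(\rho,\pm\rho,0)\},\qquad X_2=\{(-\rho,0,\pm\rho)\},$$
and let the other agents be idle. Take $V_i=0$. Then $NJ_1=a\rho^2-b\rho g$ and $NJ_2=a\rho^2+b\rho g$, where $g=\pm\rho$. Either agent can reverse the sign of $g$, so one of them gains $2b\rho^2/N=\epsilon_N'$. ∎

## 5 Implication on Computation

In this section $\mu$, $L$ and $R$ are fixed rationals, $\alpha=0$, and the finite dimension of $\mathcal X$ is part of the input. The agents are listed explicitly, and $F$ can be evaluated to any precision in polynomial time. We first record that the bounds of Section 3 are attained efficiently.

**Proposition 3.** *Let Assumption 1 hold, and let $0<\eta<1$.*

*(a) If $\mu\ge0$, the $X_i$ are rational polytopes and the $V_i$ are linear, then a $(1+\eta)\epsilon_N$-Nash equilibrium can be computed in time polynomial in the input size and $\log(1/\eta)$.*

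*(b) If the $X_i$ are finite lists, then a $(1+\eta)\epsilon_N'$-Nash equilibrium can be computed in time polynomial in the input size and $1/\eta$.*

*Proof.* (a) The function $W$ is $(a/N)$-strongly convex and its gradient is $(L+a/N)$-Lipschitz. Its condition number is at most $2N+1$. Projected gradient descent therefore halves the distance to the minimizer every $O(N)$ steps. Regrets are Lipschitz in the profile, so Theorem 1 gives the claim.

(b) Put $L_0=\max(|\mu|,|L|)$. The function $W$ differs from $N\varphi(0)+\sum_i(V_i(x_i)+F(0)\cdot x_i)$ by at most $NL_0R^2$. Start at a minimizer of this separable function. As long as some agent can gain more than $(1+\eta)\epsilon_N'$, let it move. By (6), each move lowers $W$ by more than $\eta\epsilon_N'$, so there are at most $2N^2L_0/(b\eta)$ moves. ∎

In the hardness proofs, $\Psi$ has the form $\sum_j\Psi_j(B_jZ)$. Each $\Psi_j$ comes from Lemma 2, and the linear maps $B_j$ satisfy
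$$\sum_j\|B_jZ\|^2\le\|Z\|^2. \tag{12}$$
This ensures that $\nabla\Psi$ is 1-Lipschitz.

**Remark 3.** On feasible profiles, $F$ is given explicitly by (7). It can also be evaluated elsewhere. By [14], the extension in Lemma 1 may be taken to be $\operatorname{conv}(\Gamma)-\frac12\|\cdot\|^2$, where $\operatorname{conv}$ denotes the convex envelope and
$$\Gamma(z)=\tfrac12\|z\|^2+\inf_{p\in E}\big\{f(p)+g(p)\cdot(z-p)+\tfrac12\|z-p\|^2\big\}.$$
Below, the $\Psi_j$ come from a fixed finite list of functions of at most six variables, and this formula shows that they are semialgebraic. Hence $\varphi$ and $F$ can be evaluated everywhere in polynomial time.

We write $\operatorname{sat}(t)=\max(-1,\min(1,t))$.

### 5.1 Convex Agents

An instance of Pure-Circuit consists of $m$ nodes and a set of gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns a value in $\{0,1,\perp\}$ to each node so that the following hold.

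- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [11, Theorem 2.1]. The second main result is the following.

**Theorem 4.** *Let $0\le\mu<L$ and $0<\theta<1$. Finding a $\theta\epsilon_N$-Nash equilibrium of a game satisfying Assumptions 1 and 2 is PPAD-hard. This holds even if every $X_i$ is a segment, $V_i=0$, and every $J_i$ is strongly convex in $x_i$ on $X_i$, so that an exact Nash equilibrium exists.*

*Proof.* Choose a rational $\eta>0$ with $1-14\eta>\theta$. Given a circuit with $m$ nodes, put
$$K=16/\eta,\qquad\Lambda=4Km/(\eta\sigma).$$
For each node $j$, create a block with $\mathcal H=\mathbb R$ on its own coordinates $(S_j,T_j,Y_j)$. Let its size $n$ be the least even integer satisfying (10). Then $N=mn=O(m^3)$.

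*The transfers.* Let $y_j=\operatorname{sat}(Y_j/(\Lambda\sigma))$. For a NOR gate with inputs $j,k$ and output $l$, define
$$\omega_l=-\max(y_j,y_k).$$
For a PURIFY gate with input $j$ and outputs $k,l$, define
$$\omega_k=\operatorname{sat}(2y_j+1),\qquad\omega_l=\operatorname{sat}(2y_j-1).$$
Finally, set
$$h_j=(1-\eta/4)\,\omega_j\,\chi(T_j),\qquad\chi(t)=\int_0^t\max(0,1-|s|/K)\,ds .$$

Regard $h_j$ as a function of $T_j$ and of the variables $Y_k/m$, where $k$ ranges over the inputs of the gate with output $j$. In these variables $\omega_j$ is $\eta/(2K)$-Lipschitz. Also $|\chi|\le K/2$ and $|\chi'|\le1$. Hence $h_j$ has Lipschitz constant at most $(1-\eta/4)(1+\eta/4)\le1$.

Let $\Psi_j$ be given by Lemma 2 with $\beta=\rho$, and let $B_jZ$ consist of $S_j$, $T_j$ and these variables $Y_k/m$. Each $Y_k$ occurs at most $m$ times, so (12) holds. The coupling (8) then gives the costs (9) in block $j$, with $h=h_j$.

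*Convexity.* The number $\omega_j$ does not depend on block $j$, and $\chi'$ is $(1/K)$-Lipschitz. So $NJ_i$ is strongly convex in $u_i$, with modulus at least $2c-b/K>0$. An exact equilibrium exists by [18].

*Decoding.* Consider a $\theta\epsilon_N$-Nash equilibrium and a node $j$ with $\omega_j=\pm1$. A feasible move in block $j$ has $|d|\le2\sigma\le1$. Since $|\chi'(t)-1|\le|t|/K$,
$$|s_i\Delta h_j-\omega_jd|\le\frac\eta4|d|+\frac{|d|(|T_j|+|d|)}K\le\eta\sigma\Big(1+\frac{|T_j|}8\Big).$$
Thus condition (ii) of Lemma 3 holds. The conclusion of that lemma is false at this profile, so condition (i) must fail. We obtain
$$\omega_j=\pm1\quad\Longrightarrow\quad\omega_jY_j>\Lambda\sigma\quad\Longrightarrow\quad y_j=\omega_j. \tag{13}$$

Give node $j$ the value 1 if $y_j=1$, the value 0 if $y_j=-1$, and the value $\perp$ otherwise. By (13), every NOR gate is satisfied. At a PURIFY gate, $y_j\ge0$ gives $\omega_k=1$, and $y_j\le0$ gives $\omega_l=-1$, so some output lies in $\{0,1\}$. If $y_j=\pm1$, then $\omega_k=\omega_l=y_j$, so both outputs equal the input. The assignment therefore solves the circuit. ∎

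### 5.2 Non-Convex Agents

**Theorem 5.** *Let $\mu<L$ and $0<\theta<1$. For games satisfying Assumption 1 with two actions per agent and $V_i=0$, it is NP-hard to distinguish those that have an exact Nash equilibrium from those that have no $\theta\epsilon_N'$-Nash equilibrium.*

*Proof.* Choose positive rationals $\rho,\eta$ with $2\rho^2\le1$ and $2\rho^2(1-\eta)>\theta$. Take a 3-SAT formula with $m$ clauses, and let $n=\lceil3m/\eta^2\rceil$.

For each variable, create $n$ *voters*. Each voter chooses $\pm1$ on a coordinate of its own. Let $Y$ be the vector of all these coordinates. For a literal $\ell$, let $y_\ell$ be the average vote on its variable, with the sign reversed if $\ell$ is negated. Then $y_\ell^2\le\|Y\|^2/n$.

For each clause $C$, create two agents as in Proposition 2, with the present $\rho$, on new coordinates $(S_C,T_C)\in\mathbb R\times\mathbb R^2$. Put
$$\lambda_C=\min_{\ell\in C}\ \max\big(0,\min(1,1-y_\ell)\big),\qquad h_C=(1-\eta)\,\lambda_C\operatorname{sat}(g(T_C)).$$
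As a function of $T_C$ and $(y_\ell/\eta)_{\ell\in C}$, the transfer $h_C$ has Lipschitz constant at most $(1-\eta)(1+\eta)\le1$. Apply Lemma 2 with $\beta=1$ and $\tau=0$, and let $B_CZ=(S_C,T_C,(y_\ell/\eta)_{\ell\in C})$. The choice of $n$ gives (12).

Under the coupling (8), each voter has the constant cost $a/N$. The two agents of clause $C$ have costs $(a\rho^2\mp b\rho h_C)/N$.

If the formula is satisfiable, let the voters follow a satisfying assignment unanimously. Then every $\lambda_C$ vanishes, and any choice by the clause agents gives an exact Nash equilibrium.

If the formula is unsatisfiable, take any profile, and call a variable true when its average vote is positive. Some clause $C$ is violated. All its literals have $y_\ell\le0$, so $\lambda_C=1$. One of its two agents then gains $2b\rho^2(1-\eta)/N>\theta\epsilon_N'$ by switching. ∎

## 6 Conclusion

This paper identified the worst-case accuracy of pure equilibria in mean-field games with bounded states and Lipschitz gradient coupling. For convex agents with monotone coupling and $\alpha=0$, it is asymptotically $\epsilon_N$. For arbitrary agents and $N\ge2$, it is exactly $\epsilon_N'$. The same two quantities separate polynomial-time computation from PPAD-hardness and from NP-hardness, respectively, and the single welfare function (4) attains both.

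The lower bounds use couplings that are only Lipschitz, as allowed in [1]. They do not rule out better guarantees under additional smoothness. For $\alpha>0$, sharpness is proved only as $\alpha$ tends to zero. The sharp constants for mixed strategies are not determined here.

## Appendix

### A: Proof of Lemma 3

Write $A=N\alpha$ and $c'=c+a\delta^2$. Let $\hat T=T/\|T\|$, with $\hat T=0$ if $T=0$. Consider the unilateral deviations
$$w_i=\sigma\big[(1-\eta)\omega-\eta s_i\hat T\big],\qquad d_i=w_i-u_i .$$
They are feasible, because $\|w_i\|\le\sigma$, and $\sigma\le\tau$ by (10). Let $D_i$ be $N$ times the gain of agent $i$. By (9),
$$D_i=\tfrac A2(1+\delta^2)\big(\|u_i\|^2-\|w_i\|^2\big)-(cs_iT+a\delta Y)\cdot d_i-c'd_i\cdot w_i+b\rho^2s_i\Delta h .$$

We first bound the quadratic error in condition (ii):
$$b\eta\|d_i\|^2/\sigma\le2b\eta\sigma+2b\eta\|u_i\|^2/\sigma\le4b\eta\sigma+\tfrac A2\|u_i\|^2 .$$
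If $\alpha=0$, the last step uses $\|u_i\|\le\sigma$. If $\alpha>0$, it uses $2b\eta/\sigma=2\eta(2a+A)\le A/2$. Condition (ii) now gives
$$D_i\ge-\big(c'+\tfrac A2(1+\delta^2)\big)\sigma^2+c'u_i\cdot w_i-(cs_iT+a\delta Y)\cdot d_i+b\rho^2\omega\cdot d_i-5b\eta\sigma-\tfrac18b\eta\sigma\|T\| .$$

Let $\langle\cdot\rangle$ denote the average over the block. Since the two teams have equal size,
$$\langle w_i\rangle=(1-\eta)\sigma\omega,\quad\langle s_iw_i\rangle=-\eta\sigma\hat T,\quad\langle u_i\rangle=\frac Y{n\delta},\quad\langle s_iu_i\rangle=\frac Tn .$$
Average the inequality for $D_i$ and drop the nonnegative term $(c\|T\|^2+a\|Y\|^2)/n$. This yields
$$\langle D_i\rangle\ge M+P\|T\|-Q\,\omega\cdot Y,$$
where
$$\begin{aligned}
M&=(1-\eta)b\rho^2\sigma-\big(c'+\tfrac A2(1+\delta^2)\big)\sigma^2-5b\eta\sigma,\\
P&=\eta\sigma\,(c-c'/n-b/8),\\
Q&=(1-\eta)a\delta\sigma+\frac{b\rho^2-(1-\eta)c'\sigma}{n\delta}.
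\end{aligned}$$

Since $c\ge a/2$, $c'\le2a$, $b\le a$ and $n\ge16$, we have $P\ge a\eta\sigma/4$. Next, $\rho^2\ge1/2$ and $(1-\eta)c'\sigma\le a\sigma\le b/2$, so $Q\ge0$. By (10), $1/(n\delta)\le\delta\sigma$. Hence $Q\le2a\delta\sigma$ and $Q\Lambda\le a\eta\sigma/4\le P$. Condition (i) therefore gives
$$P\|T\|-Q\,\omega\cdot Y\ge-Q\Lambda\sigma\ge-b\eta\sigma/8 .$$

Finally, $c'+\frac A2(1+\delta^2)=(1+\delta^2)(a+A/2)-b\tau$ and $(a+A/2)\sigma=b/2$. Thus
$$\frac M{b\sigma}=(1-\eta)\rho^2-\frac{1+\delta^2}2+\tau\sigma-5\eta\ge\frac12-\tau(\tau-\sigma)-\frac52\delta^2-6\eta .$$
The term $\tau(\tau-\sigma)$ is zero if $\alpha=0$, and at most $\eta^2\le\eta/8$ otherwise. Also $\frac52\delta^2\le\eta/8$. We conclude that
$$\langle D_i\rangle\ge(\tfrac12-7\eta)b\sigma=(1-14\eta)N\epsilon_N .\qquad∎$$

### B: Proof of Lemma 4

In every infinite-dimensional normed space, there is a Lipschitz map from the closed unit ball onto the unit sphere that fixes the sphere [15], [16]. Compose it with the metric projection onto the ball. This gives a map $\pi$ from $\mathcal H$ to its unit sphere, with some Lipschitz constant $\ell_0$, such that $\pi(y)=y/\|y\|$ whenever $\|y\|\ge1$.

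*Step 1: a slowly turning direction.* Put $\gamma=\eta/8$, $\nu=\gamma/\ell_0$ and $\Lambda=\exp(1/\nu)$. Define
$$\zeta(y)=\nu\log(1+\|y\|)\frac y{\|y\|},\qquad\zeta(0)=0,\qquad\Omega(Y,r)=-\pi\big(\zeta(Y/r)\big)\quad(r>0).$$
The radial and tangential derivatives of $\zeta$ are at most $\nu$, so $\zeta$ is $\nu$-Lipschitz. Also $\log(1+\|Y\|/r)$ is 1-Lipschitz as a function of $\log r$. Hence $\Omega$ is a unit vector with
$$\|\Omega(Y,r)-\Omega(Y',r)\|\le\gamma\|Y-Y'\|/r,\qquad\|\Omega(Y,r)-\Omega(Y,r')\|\le\gamma|\log(r/r')|. \tag{14}$$
If $\|Y\|\ge\Lambda r$, then $\Omega(Y,r)=-Y/\|Y\|$. In all cases, therefore,
$$\Omega(Y,r)\cdot Y\le\Lambda r. \tag{15}$$

*Step 2: the function.* Let $h_0(T,Y)=\Omega(Y,\|T\|)\cdot T$, with $h_0(0,Y)=0$. This function is positively homogeneous of degree one. By (14), it is $\gamma$-Lipschitz in $Y$. For $0<\|T\|\le\|T'\|$,
$$|h_0(T',Y)-h_0(T,Y)|\le\|T'-T\|+\gamma\|T\|\log\frac{\|T'\|}{\|T\|}\le(1+\gamma)\|T'-T\| ,$$
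and the same final bound holds for $T=0$. Thus $h=h_0/(1+2\gamma)$ is 1-Lipschitz.

*Step 3: the estimate.* Given $p=(T,Y)$ and $r>0$, put $r_*=\max(r,\|T\|)$ and $\omega=\Omega(Y,r_*)$. The bound on $\omega\cdot Y$ follows from (15).

For any $T'$, write $t=\|T'\|$. By (14) and the inequality $\log s\le s-1$,
$$|h_0(T',Y)-\omega\cdot T'|\le\gamma\,t\,|\log(t/r_*)|\le\gamma\Big(|t-r_*|+\frac{(t-r_*)^2}{r_*}\Big).$$
For $T'=T+e_1$ we have $|t-r_*|\le r+\|e\|$, so this is at most $\gamma(2r+3\|e\|+\|e\|^2/r)$. For $T'=T$ it is at most $2\gamma r$. Changing $Y$ to $Y+e_2$ adds at most $\gamma\|e\|$. Passing from $h_0$ to $h$ adds at most $2\gamma\|e\|$. Altogether, the left side of (11) is at most
$$\gamma\big(4r+6\|e\|+\|e\|^2/r\big)\le\gamma\big(7r+4\|e\|^2/r\big)\le\eta\Big(r+\frac{\|e\|^2}{2r}\Big).\qquad∎$$
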